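# Tight Limits on Private Feature Selection Through Kendall Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dick, Gillenwater, and Joseph select regression features privately using only pairwise Kendall rank correlations. We determine how well any algorithm of this kind can do on Gaussian data under pure add-remove $\varepsilon$-differential privacy. Suppose $k$ of $d$ features are relevant, each with standardized coefficient at least $\rho$ in magnitude, where $d\ge k^2$ is large, $\varepsilon\le 1$, and $\rho\le 1/(20\sqrt k)$. Beyond the non-private cost $\log d/\rho^2$, the optimal sample size is $\Theta(k\log d/(\varepsilon\rho))$ for independent features and $\Theta(k^{3/2}\log d/(\varepsilon\rho))$ for well-conditioned correlated data. At $\rho=\Theta(k^{-1/2})$ these grow as $k^{3/2}$ and $k^2$, while an inefficient private algorithm that reads the standardized data itself needs a number of samples nearly linear in $k$. The lower bounds come from a construction that extends any two tie-free databases of equal size until their Kendall matrices coincide exactly. The number of added rows is optimal up to a constant factor and an additive term nearly linear in the number of columns where the databases differ.

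## 1 Introduction

Kendall correlation is attractive for private data analysis because its sensitivity is small at every data scale. The $\mathsf{DPKendall}$ algorithm of Dick, Gillenwater, and Joseph [DGJ23] uses it to choose $k$ features without asking for data bounds. The algorithm is greedy, splits its privacy budget over $k$ rounds, and calibrates noise to the worst case.

Each of these choices invites improvement. One could select all features jointly, use partial correlations, run the Lasso on the Kendall matrix, or adapt the noise to the observed matrix. There seems to be room to gain: a worst-case row moves a sum of $k$ correlations by order $k$, but a typical Gaussian row moves it by order $\sqrt k$.

All these proposals are *Kendall algorithms*, meaning that their output distribution depends only on the Kendall matrix. Such an algorithm sees the matrix exactly and may process it in any private way, so a lower bound for noise addition does not constrain it. We find the optimal sample complexity of the whole class.

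### 1.1 Our Contributions

We work with pure add-remove privacy. The statistical results concern Gaussian data with $\varepsilon\le1$, $d\ge\max\{k^2,d_0\}$ for an absolute constant $d_0$, and $\rho\le1/(20\sqrt k)$.

1. **We characterize the privacy constraint on Kendall algorithms** (Theorem 3.5). Suppose two tie-free $n$-row databases differ in $a$ columns and their Kendall matrices differ by $R$. The largest privacy loss that an $\varepsilon$-DP Kendall algorithm can have between them is at least $\varepsilon\gamma_2(R)/(2n)$ and at most $O(\varepsilon[\gamma_2(R)/n+a\log 2a])$. Here $\gamma_2$ is the factorization norm. The databases need not share any row.

2. **We prove matching sample complexity bounds** (Sections 4 and 5). Each entry below is added to the non-private term $\Theta(\log d/\rho^2)$. The lower bounds hold even for finding half of the relevant features.

| | Independent features | Well-conditioned data |
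|---|---|---|
| Kendall algorithms | $\Theta\left(\frac{k\log d}{\varepsilon\rho}\right)$ | $\Theta\left(\frac{k^{3/2}\log d}{\varepsilon\rho}\right)$ |
| Unrestricted algorithms, standardized data | $O\left(\frac{\sqrt k\log d\log n}{\varepsilon\rho}\right)$ | $O\left(\frac{\sqrt k\log d\log n}{\varepsilon\rho}\right)$ |

3. **We repair the utility guarantee of $\mathsf{DPKendall}$** (Section 5.1). A four-feature example contradicts the guarantee as stated. Replacing an average by a maximum gives an algorithm with the same running time that attains the top left entry.

Thus, at constant failure probability, the privacy term claimed in [DGJ23] is the best that any Kendall algorithm can achieve. Mild correlation raises it by a further factor of $\sqrt k$.

### 1.2 Related Work

Recent work on private variable selection includes correlation screening [SKD+24] and best subset selection [RWT24, PBM25]. Gu and Cai [GC26] obtain minimax rates for unrestricted private support recovery under independent Gaussian design. Bafna and Ullman [BU17] and Steinke and Ullman [SU17] prove lower bounds for top-$k$ selection on binary data. A lower bound valid for all private algorithms cannot exceed the bottom row of our table, so it cannot give the top row.

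Other costs of summarizing data are known. Montanari [M15] shows that passing to sufficient statistics can create computational hardness. Brown et al. [BHH+24] improve on sufficient statistics perturbation for private least squares.

For a statistic that is a sum over rows, one can equalize two databases by writing the difference of their statistics as a signed sum of row contributions. For Kendall correlation, a row's contribution depends on all the other rows, and this is the main obstacle below. Population Kendall matrices are characterized in [MNS22], but privacy arguments need exact equality of finite-sample matrices.

We borrow several techniques. Our cancelling rows are in the spirit of McGarvey's construction for majority tournaments [M53], and we round at a polytope vertex as in [BF81]. Grothendieck's inequality was applied to private two-way marginals in [DNT15]. The lower bounds finish with a packing argument [HT10]. Two of our upper bounds use inverse sensitivity scores [AD20, HKMN23].

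## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\lesssim$ hides an absolute constant. A database is a finite collection of rows in $\mathbb R^p$. As in [DGJ23], no column contains ties. For regression, $p=d+1$ and the label column is indexed by $Y$.

**Definition 2.1** ([DMNS06]). An algorithm $\mathcal M$ is *$\varepsilon$-DP* if $\mathbb P[\mathcal M(D)\in O]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in O]$ for every event $O$ whenever $D'$ arises from $D$ by adding or removing a row.

Given a loss $L$ of sensitivity $\Delta$, the *exponential mechanism* outputs $T$ with probability proportional to $\exp(-\varepsilon L(T)/(2\Delta))$. It is $\varepsilon$-DP [MT07].

**Definition 2.2.** The *Kendall matrix* of $D=(z_1,\dots,z_n)$ is
$$K(D)=\sum_{i<i'}\operatorname{sign}(z_i-z_{i'})\operatorname{sign}(z_i-z_{i'})^\top .$$
A *Kendall algorithm* is one whose output distribution depends only on $n$ and $K(D)$.

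The statistic of [DGJ23] is $\hat\tau=K/(n-1)$, with entries set to $n/2$ if $n\le1$. Each entry has sensitivity $3/2$ [DGJ23, Lemma 3.2]. We also write $\bar K=K/\binom n2$. For Gaussian rows with correlation matrix $\Sigma$, its expectation is $\tau=\frac2\pi\arcsin\Sigma$, taken entrywise.

**Definition 2.3.** Consider centered Gaussian vectors $(X,Y)$ with unit variances and $Y=\langle\beta,X\rangle+\xi$, where $\xi$ is independent of $X$. Suppose $\beta$ has exactly $k$ nonzero entries, each of magnitude at least $\rho$.

- The class $\mathcal I$ consists of those distributions with independent features.
- The class $\mathcal C$ consists of those for which the correlation matrix of $(X,Y)$ has eigenvalues in $[1/4,4]$.

Sections 4 and 5 assume throughout that
$$\varepsilon\le1,\qquad d\ge\max\{k^2,d_0\},\qquad 0<\rho\le \frac1{20\sqrt k}.\tag{1}$$
The last condition costs only a constant factor, since both classes are empty when $\rho>2/\sqrt k$. An algorithm may be tuned to a nominal sample size $n$, but it must be private on databases of every size.

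The norm $\gamma_2(M)$ is the minimum of $\max_j\|f_j\|\cdot\max_l\|h_l\|$ over all factorizations $M_{jl}=\langle f_j,h_l\rangle$.

**Lemma 2.4** (see [LS09]).

1. Passing to a submatrix does not increase $\gamma_2$.
2. If $M$ is positive semidefinite, then $\gamma_2(M)=\max_jM_{jj}$.
3. If $M$ has $a$ nonzero rows, or $a$ nonzero columns, then $\gamma_2(M)\le\sqrt a\,\|M\|_{\max}$.
4. (Grothendieck.) If $\Lambda\ge2\gamma_2(M)$, then $M=\Lambda\,\mathbb E[vv'^\top]$ for some random pair of sign vectors $v,v'$.

We use two concentration results.

**Lemma 2.5** ([A95]). Let $U$ be the U-statistic of a bounded symmetric kernel $h(z,z')$ on $n$ i.i.d. samples, and let $v_h=\operatorname{Var}(\mathbb E[h\mid z])$. With probability at least $1-4e^{-t}$,
$$|U-\mathbb Eh|\lesssim\sqrt{v_ht/n}+\|h\|_\infty t/n .$$

In particular, $\|\bar K-\tau\|_{\max}\lesssim\sqrt{\log d/n}$ with probability at least $0.99$.

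**Lemma 2.6** ([BK18]). If $Z\sim N(0,\Sigma)$ and $\Sigma$ has condition number at most $16$, then $\langle x,\operatorname{sign}Z\rangle$ has sub-Gaussian norm $O(\|x\|)$ for every $x$.

## 3 Equalizing Kendall Matrices

Section 3.1 introduces a distance between databases and three ways of adding rows. Section 3.2 combines them, and Section 3.3 states the resulting characterization.

### 3.1 Adding Rows

**Definition 3.1.** Allow two moves between databases. Adding or removing a row costs $1$. Replacing a database by one with the same size and Kendall matrix costs $0$. Let $\operatorname{dist}(D,D')$ be the least cost of going from $D$ to $D'$.

Every $\varepsilon$-DP Kendall algorithm satisfies
$$\mathbb P[\mathcal M(D)\in O]\le e^{\varepsilon\operatorname{dist}(D,D')}\,\mathbb P[\mathcal M(D')\in O].\tag{2}$$
The factor is attained by the Kendall algorithm that releases $\operatorname{dist}(\cdot,D)+\mathsf{Lap}(1/\varepsilon)$.

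To bound the distance, we append rows to $D$ and $D'$ in parallel. Let $N$ be their current common size, and call $R=K(D)-K(D')$ the *residual*. It is symmetric with zero diagonal. The databases *agree* in a column if that column orders their rows in the same way.

The *profile* of a new row $z$ is $u=\sum_{i\le N}\sigma_i$, where $\sigma_i=\operatorname{sign}(z-z_i)$. Every $u\in\{-N,-N+2,\dots,N\}^p$ can occur. The row increases $K$ by
$$\sum_i\sigma_i\sigma_i^\top=\frac{uu^\top}N+V,\qquad V=\sum_i\Big(\sigma_i-\frac uN\Big)\Big(\sigma_i-\frac uN\Big)^\top.\tag{3}$$
Given the profile, only $V$ depends on the existing data. It is positive semidefinite with diagonal at most $N$. Its $l$th row and column vanish if the new row is *extreme* in column $l$, meaning $|u_l|=N$.

A *twin with pattern* $v\in\{\pm1\}^p$ is a pair of new rows that lie above all existing rows in every column and whose difference has sign vector $v$. It increases $K$ by $2N\mathbf 1\mathbf 1^\top+vv^\top$.

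**Lemma 3.2.** Let $x,y\in\{0,\pm1\}^p$ have disjoint supports, and put $Q=xy^\top+yx^\top$. Let $F,G$ be disjoint nonempty sets of columns, let $v\in\{\pm1\}^F$, and let $w\in\mathbb Z^G$ satisfy $\|w\|_\infty\le2N+3$. Each of the following steps can be made by adding four rows to each database.

- A *small step* subtracts $4Q$ from $R$.
- A *large step* subtracts $4(2N+3)Q$ from $R$.
- A *tunable step* $(v,w)$ subtracts $4vw^\top$ from $R[F,G]$ and its transpose from $R[G,F]$. The only other change is in $R[G,G]$ and comes from the terms $V$ in (3). If $|w_l|=2N+3$, all four rows are extreme in column $l$.

Small and large steps preserve agreement outside $\operatorname{supp}x$. Tunable steps preserve it outside $F$.

*Proof.* Let $o$ be the indicator of the coordinates outside both supports, and set
$$v_1=-x+y+o,\quad v_2=x-y+o,\quad v_1'=x+y+o,\quad v_2'=-x-y+o .$$
Then $v_i=v_i'$ outside $\operatorname{supp}x$, and $\sum_{i=1}^2(v_iv_i^\top-v_i'v_i'^\top)=-4Q$.

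For a small step, add twins with patterns $v_1,v_2$ to $D$. For a large step, add rows with profiles $Nv_1$, $(N+1)v_2$, $(N+2)v_2$, $(N+3)v_1$ to $D$. In both cases, use the primed vectors for $D'$.

For a tunable step, let $H$ be the remaining columns and let $(h_0,\dots,h_3)=(1,-1,-1,1)$. Choose admissible profiles $u^{(0)},\dots,u^{(3)}$ on $G$ with sum $2w$. This is possible because each coordinate of the sum ranges over all even integers of magnitude at most $4N+6$. The endpoints force all four rows to be extreme.

Give the $i$th new row of $D$ the profile $-(N+i)v$ on $F$, $u^{(i)}$ on $G$, and $(N+i)h_i\mathbf 1$ on $H$. Do the same in $D'$ with the sign on $F$ reversed. The terms $V$ are supported on $G\times G$. The rank-one terms in (3) cancel between the databases except on $F\times G$, $F\times H$, and their transposes. On $F\times G$ they contribute $-4vw^\top$. On $F\times H$ they contribute zero, because $\sum_i(N+i)h_i=0$. ∎

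These steps also respect a parity constraint. Let $\omega_j$ be the product of $\operatorname{sign}(z_{ij}-z_{i'j})$ over all pairs $i<i'$ in both databases. Since $K_{jl}$ is $\binom N2$ minus twice the number of discordant pairs,
$$(-1)^{R_{jl}/2}=\omega_j\omega_l .\tag{4}$$
Consequently, if $4$ divides every entry of $R$, this remains true after any step. The only case to check is the $G\times G$ block of a tunable step. There, divisibility on $F\times G$ forces $\omega$ to be constant on $G$, and (4) applies.

### 3.2 Clearing the Residual

The first subroutine clears an off-diagonal block exactly. It disturbs one diagonal block, by an amount that does not grow with the size of the entries cleared. In both lemmas, $N^+$ is the database size after the rows are added, and $g>0$.

**Lemma 3.3.** Suppose $4$ divides $R$. Let $F,G$ be disjoint and nonempty, with $|F|=s\le N$ and $\gamma_2(R[F,G])\le gN$. Adding $O(g+s)$ rows makes $R[F,G]$ and $R[G,F]$ zero. The only other change is in $R[G,G]$. That change has $\gamma_2$ norm at most $24sN^+$, and it is zero if the databases agree on $G$.

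*Proof.* We find a short list of sign vectors that represents every column of $M=R[F,G]$, and then round the coefficients.

**1. Choosing the vectors.** Write $M=2gN\,\mathbb E[vv'^\top]$. Every column $M_l$ satisfies $\langle\theta,M_l\rangle\le2gN\,\mathbb E|\langle\theta,v\rangle|$ for all $\theta\in\mathbb R^F$.

Let $q=\lceil\max\{g,24s\}\rceil$. Independently draw $v_1,\dots,v_q$ from the law of $v$ and $v_{q+1},\dots,v_{2q}$ uniformly from $\{\pm1\}^F$. With independent random signs $\zeta_t$, symmetrization and contraction give
$$\mathbb E\sup_{\|\theta\|=1}\sum_t\big(\mathbb E|\langle\theta,v_t\rangle|-|\langle\theta,v_t\rangle|\big)\le2\,\mathbb E\Big\|\sum_t\zeta_tv_t\Big\|\le2\sqrt{2qs}\le\frac q{\sqrt3}.$$
By Khintchine's inequality, each uniform vector has $\mathbb E|\langle\theta,v_t\rangle|\ge\|\theta\|/\sqrt3$. Hence some outcome satisfies
$$\sum_t|\langle\theta,v_t\rangle|\ge q\,\mathbb E|\langle\theta,v\rangle|\ge\frac{\langle\theta,M_l\rangle}{2N}\qquad\text{for all }\theta\text{ and }l.$$
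The left side is the support function of $\sum_t[-v_t,v_t]$. So $M_l/4=\sum_tw_{tl}v_t$ for some reals with $|w_{tl}|\le N/2$.

**2. Rounding.** We will take $2q$ tunable steps, of which the $t$th allows coefficients up to $c_t=2(N+4t-4)+3$. For each $l$, the polytope
$$\Big\{(w_{tl})_t:\ \sum_tw_{tl}v_t=M_l/4,\ \ |w_{tl}|\le c_t\Big\}$$
is nonempty and has $s$ equality constraints. Choose a vertex. At most $s$ of its coordinates have $|w_{tl}|<c_t$. Round those to the nearest integers and take the steps $(v_t,(w_{tl})_l)$. Every entry of $R[F,G]$ now has magnitude at most $2s$.

**3. Finishing.** For each $j\in F$, let $w_l=\lfloor R_{jl}/8\rfloor$. The tunable steps $(\mathbf 1,w)$ and $(\mathbf 1-2e_j,-w)$ are allowed because $s\le N$. Together they subtract $8e_jw^\top$. The entries of $R[j,G]$ are then $0$ or $4$, and one small step with $x=e_j$ clears them.

We have added $8q+12s$ rows. Each column of $G$ is non-extreme in at most $3s$ tunable steps, hence in at most $12s$ of their rows. In either database, the terms $V$ from these steps therefore sum to a positive semidefinite matrix with diagonal at most $12sN^+$. The change in $R[G,G]$ is the difference of these two sums. They are equal if the databases agree on $G$. ∎

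Applying Lemma 3.3 recursively would pay for the initial residual again in every sub-block. The second subroutine prevents this by shrinking a whole diagonal block at once.

**Lemma 3.4.** Let $J$ be a set of $s$ columns with $\gamma_2(R[J,J])\le gN$. There are $\lceil g\rceil$ large steps that change only $R[J,J]$ and leave
$$\gamma_2(R[J,J])\le(g/4+O(s))\,N^+ .$$

*Proof.* Put $m=\lceil g\rceil$, $c_t=2(N+4t-4)+3$, and $\Lambda=2\sum_{t\le m}c_t\ge2gN$. Write $R[J,J]=\Lambda\,\mathbb E[vv'^\top]$.

Choose an independent uniform subset of $J$. Let $x$ be the restriction of $v$ to this subset, and let $y$ be the restriction of $v'$ to its complement in $J$. Since $R$ is symmetric with zero diagonal, $Q=xy^\top+yx^\top$ has mean $R[J,J]/(2\Lambda)$. Take large steps with independent copies $(x_t,y_t)$. The new block is $\sum_t4c_t(\mathbb EQ-Q_t)$.

Put $\lambda_t=c_t/(2N^+)\le1$. By symmetrization, the expected norm of the new block is at most
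$$32N^+\,\mathbb E\,\gamma_2\Big(\sum_t\zeta_t\lambda_tx_ty_t^\top\Big).$$
Condition on the $x_t$ and $y_t$. The last matrix has entries $\langle f_j,h_l\rangle$, where $f_j=(x_{tj})_t$ and $h_l=(\zeta_t\lambda_ty_{tl})_t$. Let $\Pi$ be the projection onto the span of the $f_j$, which has dimension at most $s$. The $\gamma_2$ norm is at most $\sqrt m\max_l\|\Pi h_l\|$.

For a standard Gaussian $Z\in\mathbb R^m$,
$$\mathbb E e^{\|\Pi h_l\|^2/4}=\mathbb E e^{\langle\Pi Z,h_l\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi Z\|^2/4}\le2^{s/2}.$$
Thus $\mathbb E\max_l\|\Pi h_l\|^2\le4\log(s2^{s/2})\lesssim s$. Some outcome therefore has norm $O(N^+\sqrt{ms})$. The AM–GM inequality gives the claim. ∎

### 3.3 Extension Guarantee

**Theorem 3.5.** Let $D,D'$ have $n\ge1$ rows each and agree outside a set $A$ of $a\ge1$ columns. Put $\Gamma=\gamma_2(K(D)-K(D'))$. One can add the same number $O(\Gamma/n+a\log2a)$ of rows to each so that their Kendall matrices become equal and they still agree outside $A$. Moreover,
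$$\frac{\Gamma}{2n}\le\operatorname{dist}(D,D')\lesssim\frac\Gamma n+a\log2a .$$

*Proof.* First add $a$ rows to each database, each above all previous rows in every column. This ensures $N\ge a$ and leaves $R$ unchanged. Next add a twin with pattern $\mathbf 1$ to $D$ and a twin with pattern $\omega$ to $D'$. By (4), $4$ now divides $R$. Agreement is preserved because $\omega_j=1$ outside $A$, and $\gamma_2(R)\le gN$ for $g=\Gamma/n+2$.

If $A^c$ is nonempty, apply Lemma 3.3 with $F=A$ and $G=A^c$. The residual is now supported on $A\times A$, and that block has not changed.

We clear it recursively. Suppose $J\subseteq A$ satisfies $\gamma_2(R[J,J])\le g_JN$. If $|J|=1$, the block is already zero. Otherwise, apply Lemma 3.4 to $J$, split $J$ into two nearly equal parts, and clear the block between them by Lemma 3.3. This uses $O(g_J+|J|)$ rows and changes nothing outside $J\times J$. Recurse on both parts with parameter $g_J/4+O(|J|)$. These bounds remain valid as $N$ grows.

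Let $g^{(h)}$ be the sum of the parameters at depth $h$. Then $g^{(0)}=g$ and $g^{(h+1)}\le g^{(h)}/2+O(a)$. The depth is at most $\lceil\log_2a\rceil$, so the total number of rows is $O(g+a\log2a)$. Extending $D$, switching to the extension of $D'$, and removing its new rows proves the upper bound on the distance.

For the lower bound, consider a path of cost $r$. Each paid move adds or subtracts a positive semidefinite matrix with diagonal at most $n+r$. If $r\le n$, this gives $\Gamma\le2nr$. If $r>n$, then $\Gamma\le2\binom n2\le nr$. ∎

The bound does not depend on the number of columns in which the databases agree. This lets us apply it when $d$ is much larger than $n$.

## 4 Lower Bounds

An algorithm *half-recovers* a class from $n$ samples if it outputs at most $k$ indices and, for every distribution in the class, at least $k/2$ of them lie in $\operatorname{supp}\beta$ with probability at least $2/3$.

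Fix $U\subseteq[d]$ with $|U|\ge d/2$. Let $S$ be uniform among the subsets of $U$ of some fixed size at most $k$. For every fixed $T$ with $|T|\le k$, a union bound and (1) give
$$\mathbb P[|S\cap T|\ge k/4]\le2^k(2k/d)^{k/4}\le d^{-k/16}.\tag{5}$$

**Lemma 4.1.** Let $\mathcal M$ be an $\varepsilon$-DP Kendall algorithm that outputs at most $k$ indices. Suppose that for each such $S$ there is a random pair $(D_S,D_0)$ for which:

- the law of $D_0$ does not depend on $S$;
- $\operatorname{dist}(D_S,D_0)\le r$ with probability at least $5/6$;
- $|\mathcal M(D_S)\cap S|\ge k/4$ with probability at least $2/3$.

Then $r\ge k\log d/(80\varepsilon)$.

*Proof.* By (2), $\mathbb P[|\mathcal M(D_0)\cap S|\ge k/4]\ge e^{-\varepsilon r}/2$ for each $S$. Averaging over $S$ and using (5) gives $\varepsilon r\ge\frac k{16}\log d-\log2$. ∎

### 4.1 Independent Features

**Theorem 4.2.** Assume (1). If an $\varepsilon$-DP Kendall algorithm half-recovers $\mathcal I\cap\mathcal C$ from $n$ samples, then
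$$n\gtrsim\frac{\log d}{\rho^2}+\frac{k\log d}{\varepsilon\rho}.$$
The first term is necessary for every algorithm, private or not.

*Proof.* Let $X\sim N(0,I_d)$ and $\xi\sim N(0,1)$ be independent. For $|S|=k$, let $P_S$ have label $\rho\sum_{j\in S}X_j+\sqrt{1-k\rho^2}\,\xi$. Its correlation matrix has extreme eigenvalues $1\pm\rho\sqrt k$, so $P_S\in\mathcal I\cap\mathcal C$. Let $P_0$ have label $\xi$.

We have $\mathrm{KL}(P_S\|P_0)=-\frac12\log(1-k\rho^2)\le k\rho^2$. Draw $S$ uniformly and consider the event that the output meets $S$ in at least $k/4$ indices. It has probability at least $2/3$ under $P_S^n$ and, by (5), at most $d^{-k/16}$ under $P_0^n$. Data processing gives $nk\rho^2\ge\frac k{24}\log d-\log2$. Hence $n\gtrsim\log d/\rho^2$.

Now couple the two samples by giving them the same features. Their residual is supported on the label row and column. Since $\frac2\pi\arcsin\rho\le\rho$, its entries are $O(n^2\rho+n^{3/2}\sqrt{\log d})$ with probability at least $5/6$. Lemma 2.4 and Theorem 3.5 with $a=1$ give
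$$\operatorname{dist}(D_S,D_0)\lesssim n\rho+\sqrt{n\log d}+1\lesssim n\rho,$$
where the last step uses the first part. Lemma 4.1 completes the proof. ∎

### 4.2 Correlated Features

In the next construction, most relevant features are independent of the label. They matter because they cancel noise shared by the other relevant features. Their effect on the Kendall matrix is spread over a rank-one block with very small entries, and $\gamma_2$ charges only for the size of one entry.

**Theorem 4.3.** Assume (1). If an $\varepsilon$-DP Kendall algorithm half-recovers $\mathcal C$ from $n$ samples, then
$$n\gtrsim\frac{\log d}{\rho^2}+\frac{k^{3/2}\log d}{\varepsilon\rho}.$$

*Proof.* Let $c\le1/8$ be a small absolute constant, fixed below. Theorem 4.2 gives the first term, and also gives the second when $k<1/c$. Assume $k\ge1/c$ and set
$$a=\lceil ck\rceil\le k/4,\qquad B=[a],\qquad U=[d]\setminus B,\qquad s=k-a .$$

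**1. The distributions.** Put
$$\alpha=\frac1{4\sqrt a},\qquad\theta=5\rho\sqrt{s/a}\le\alpha,\qquad\nu^2=1-\alpha^2-\theta^2\ge\frac78 .$$
Let $Y$, $Z_0$, $(X_j)_{j\in U}$, and $(G_b)_{b\in B}$ be independent standard Gaussians. For $S\subseteq U$ of size $s$, let $Z_S=s^{-1/2}\sum_{j\in S}X_j$ and define
$$X_b=\nu G_b+\alpha Y-\theta Z_S\qquad(b\in B).$$
Let $D_S$ consist of $n$ independent rows of this form. Construct $D_0$ from the same variables with $Z_0$ in place of $Z_S$. The databases agree outside $B$, and the law of $D_0$ does not depend on $S$.

**2. Membership in $\mathcal C$.** All variances are $1$. The map $(G,X_U,Y)\mapsto(X_B,X_U,Y)$ is a diagonal matrix with entries $\nu$ or $1$, plus a rank-one matrix of norm $\sqrt{a(\alpha^2+\theta^2)}\le1/\sqrt8$. Its singular values therefore lie in $[1/2,2]$.

The variables $X_b+\theta Z_S=\nu G_b+\alpha Y$ and $Y$ are jointly independent of $X_U$. Hence
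$$\mathbb E[Y\mid X]=\kappa\sum_{b\in B}(X_b+\theta Z_S),\qquad\kappa=\frac\alpha{\nu^2+a\alpha^2}\ge\frac4{17\sqrt a}.$$
The support of $\beta$ is $B\cup S$. Its entries are $\kappa\ge\rho$ on $B$ and $5\rho\kappa\sqrt a\ge\rho$ on $S$. Half-recovery must find at least $k/2-a\ge k/4$ elements of $S$.

**3. The mean residual.** Let $\Delta=\bar K(D_S)-\bar K(D_0)$. The two population correlation matrices differ only between $B$ and $S$. Thus
$$\mathbb E\Delta=-\frac2\pi\arcsin\Big(\frac{5\rho}{\sqrt a}\Big)\big(\mathbf 1_B\mathbf 1_S^\top+\mathbf 1_S\mathbf 1_B^\top\big),\qquad\gamma_2(\mathbb E\Delta)\le\frac{10\rho}{\sqrt a}.$$

**4. The fluctuations.** For two rows, let $\sigma$ and $\sigma^0$ be the sign vectors of their difference in $D_S$ and $D_0$. The entry $\Delta_{bl}$ is a U-statistic in the underlying Gaussian variables. Its kernel $h=\sigma_b\sigma_l-\sigma_b^0\sigma_l^0$ satisfies
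$$|h|\le2\cdot\mathbb 1[\sigma_b\ne\sigma_b^0]+2\cdot\mathbb 1[\sigma_l\ne\sigma_l^0],$$
and these indicators vanish for columns outside $B$.

Put $W=Z_S-Z_0$, and use primes for the second row. Conditional on everything except $G_b'$, the event $\sigma_b\ne\sigma_b^0$ confines $\nu G_b'$ to an interval of length $\theta|W-W'|$. The density of $\nu G_b'$ is at most $1$, so
$$|\mathbb E[h\mid\text{first row}]|\le4\theta(|W|+2).$$
Therefore $v_h\lesssim\theta^2$. By Lemma 2.5 and a union bound, with probability at least $5/6$,
$$\|\Delta-\mathbb E\Delta\|_{\max}\lesssim\theta\sqrt{\frac{\log d}n}+\frac{\log d}n .$$
This matrix is supported on the rows and columns in $B$. Its $\gamma_2$ norm is thus at most $2\sqrt a$ times its largest absolute entry.

**5. Packing.** Theorem 3.5 and Lemma 4.1 now give
$$\frac{k\log d}\varepsilon\lesssim\frac{n\rho}{\sqrt a}+\rho\sqrt{kn\log d}+\sqrt a\log d+a\log2a,$$
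with an implied constant independent of $c$. The last two terms total at most $4ck\log d$. Fix $c$ small enough to absorb them into the left side. Then
$$n\gtrsim\frac{k^{3/2}\log d}{\varepsilon\rho}\qquad\text{or}\qquad n\gtrsim\frac{k\log d}{\varepsilon^2\rho^2}.$$
Since $\varepsilon\rho\le1/\sqrt k$, the second alternative implies the first. ∎

## 5 Comparison Algorithms

Sections 5.1 and 5.2 match the two lower bounds with Kendall algorithms. These are unaffected by shifting or rescaling columns. Section 5.3 shows that an algorithm with access to the standardized rows can do better.

### 5.1 Independent Features

Given the set $T$ of features already chosen, $\mathsf{DPKendall}$ scores feature $j$ by $|\hat\tau_{jY}|$ minus the average of $|\hat\tau_{jl}|$ over $l\in T$ [DGJ23, Equation 1]. Theorem 3.8 of that paper allows exact copies of relevant features. It asserts that, with enough samples, the algorithm picks one representative of each.

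The average is too weak a penalty for this. Let $X_1,X_2,X_3$ be independent, let $X_4=X_1$, and set $k=3$. Take $\beta_1=\sin(0.4\pi)$ and $\beta_2=\beta_3=\sin(0.05\pi)$, whose squares sum to less than $1$. The population Kendall correlations with the label are $0.8,0.1,0.1,0.8$. As $n\to\infty$, the scores divided by $n/2$ converge and the privacy noise becomes negligible.

- Round one picks $X_1$ or $X_4$.
- Round two picks $X_2$ or $X_3$, since the remaining copy scores $0.8-1<0.1$.
- Round three picks the remaining copy, which now scores $0.8-1/2>0.1$.

The algorithm therefore fails with probability tending to $1$. The stated sample bound also omits the term $\log d/\rho^2$, which Theorem 4.2 shows is necessary.

Define $\mathsf{MaxKendall}$ to use the score
$$|\hat\tau_{jY}|-\max_{l\in T}|\hat\tau_{jl}|,$$
where an empty maximum is $0$. It selects one new feature per round by the exponential mechanism with budget $\varepsilon/k$.

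**Theorem 5.1.** $\mathsf{MaxKendall}$ is an $\varepsilon$-DP Kendall algorithm with running time $O(dkn\log n)$. Under (1), it recovers the support of every distribution in $\mathcal I$ with probability at least $2/3$ when
$$n\ge C\left(\frac{\log d}{\rho^2}+\frac{k\log d}{\varepsilon\rho}\right)$$
for an absolute constant $C$. If some irrelevant features are replaced by copies of relevant ones, it selects one representative of each relevant feature with the same guarantee.

*Proof.* The score has sensitivity at most $3$, so composition gives privacy. The algorithm computes $O(dk)$ correlations, each in time $O(n\log n)$.

With probability at least $0.99$, $\|\bar K-\tau\|_{\max}\le\rho/10$. Suppose this holds and all earlier rounds were correct. An unrepresented relevant feature scores at least $\frac n2(\frac2\pi-\frac15)\rho$. An irrelevant feature scores at most $n\rho/20$, and a copy of a chosen feature scores at most $0$. The gap exceeds $n\rho/8$. The probability of any error is thus at most $0.01+kd\exp(-\varepsilon n\rho/(48k))$. ∎

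### 5.2 Correlated Features

The remaining two algorithms score a support by how far the data is from certifying it.

**Definition 5.2.** Let $T\subseteq[d]$ have size $k$. A symmetric $p\times p$ matrix $M$ is *$T$-regular with witness $u$* if:

1. $w^\top Mw\ge\|w\|^2/8$ for every $2k$-sparse $w$ supported on the features;
2. $u$ is supported on $T\cup\{Y\}$, with $u_Y=1$, $\|u\|\le3$, and $|u_j|\ge\rho/2$ on $T$;
3. $(Mu)_j=0$ for $j\in T$, and $|(Mu)_j|\le\rho/64$ for $j\in[d]\setminus T$.

**Lemma 5.3.** Let $M$ be $S$-regular with witness $u$, and let $M'$ be $T$-regular with witness $u'$. Put $s=|S\setminus T|$ and $w=u-u'$. Then
$$\|w\|\ge\rho\sqrt s/2\qquad\text{and}\qquad w^\top(M'-M)u\ge\|w\|^2/16 .$$

*Proof.* The coordinates in $S\setminus T$ give the first inequality. The vector $w$ is supported on $S\cup T$, so condition 3 bounds each of $|w^\top Mu|$ and $|w^\top M'u'|$ by $\rho\sqrt s\|w\|/64\le\|w\|^2/32$. Now apply condition 1 to the identity
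$$w^\top(M'-M)u=w^\top M'w+w^\top M'u'-w^\top Mu .\qquad∎$$

**Theorem 5.4.** Assume (1). There is an $\varepsilon$-DP Kendall algorithm that recovers the support of every distribution in $\mathcal C$ with probability at least $2/3$ when
$$n\ge C\left(\frac{\log d}{\rho^2}+\frac{k^{3/2}\log d}{\varepsilon\rho}\right).$$

*Proof.* Let $\hat\Sigma=\sin(\pi\hat\tau/n)$ entrywise, where $n$ is the nominal sample size. Each entry has sensitivity at most $5/n$. Run the exponential mechanism over sets of size $k$ with the sensitivity-$1$ loss
$$L(T)=\frac n5\inf\{\|\hat\Sigma-M\|_{\max}:M\text{ is }T\text{-regular}\}.$$

Let $S$ be the true support. Appendix A.1 shows that $\hat\Sigma$ is $S$-regular with probability at least $0.9$, in which case $L(S)=0$. In Lemma 5.3 we have $\|w\|_1\|u\|_1\lesssim k\|w\|$. So if $|S\setminus T|=s$, then $L(T)\gtrsim n\rho\sqrt s/k$. For large $C$, this gives $L(T)\ge8s\log d/\varepsilon$.

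There are at most $d^{2s}$ such sets $T$. The conditional error probability is therefore at most $\sum_{s\ge1}d^{2s}d^{-4s}<0.1$. ∎

### 5.3 Unrestricted Baseline

The next result serves only to measure the cost of the Kendall restriction. See [GC26] for sharp unrestricted rates under independent design.

**Theorem 5.5.** Assume (1). There is an $\varepsilon$-DP algorithm that recovers the support of every distribution in $\mathcal I\cup\mathcal C$ with probability at least $2/3$ when
$$n\ge C\left(\frac{\log d}{\rho^2}+\frac{\sqrt k\log d\log n}{\varepsilon\rho}\right).$$

*Proof.* Fix a large constant $C_1$. Call a database $D$ of any size *$T$-good* if:

- $M(D)=n^{-1}\sum_{z\in D}zz^\top$ is $T$-regular with some witness $u$;
- every row satisfies $\langle z,u\rangle^2\le C_1\log n$;
- for every $r$, every set of $r$ rows, and every $2k$-sparse unit vector $w$ on the features, $\sum\langle z,w\rangle^2\le C_1(k\log d+r\log n)$.

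Let $L(T)$ be the number of additions and removals needed to reach a $T$-good database, capped at $n$. Run the exponential mechanism with this sensitivity-$1$ loss. Appendix A.2 shows that the sample $D$ is $S$-good with probability at least $0.9$, where $S$ is the true support.

Suppose this holds, and suppose a $T$-good database $D'$ lies at distance $r\le8s\log d/\varepsilon$, where $s=|S\setminus T|\ge1$. Lemma 5.3 gives
$$\frac{n\|w\|^2}{16}\le\sum_{z\in D'\setminus D}\langle z,w\rangle\langle z,w+u'\rangle-\sum_{z\in D\setminus D'}\langle z,w\rangle\langle z,u\rangle .$$
Put $\ell=\log d\log n/\varepsilon$. By goodness and Cauchy–Schwarz, the right side is $O(k\ell\|w\|^2+\sqrt{sk}\,\ell\|w\|)$. Since $n\ge20Ck\ell$, the first term can be absorbed into the left side. Using $\|w\|\ge\rho\sqrt s/2$ then yields $n\rho\lesssim\sqrt k\,\ell$, a contradiction for large $C$.

Hence $L(T)\ge8s\log d/\varepsilon$, and we finish as in Theorem 5.4. ∎

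## 6 Conclusion

Our results have several limitations. The lower bounds use pure privacy, which is the guarantee of $\mathsf{DPKendall}$, and they leave $(\varepsilon,\delta)$-DP open. They describe growth in $k$ and say little about the values $k=5$ and $k=10$ used in the experiments of [DGJ23]. They do not cover methods that return to the rows, for example to compute Kendall correlations with regression residuals. The algorithms of Theorems 5.4 and 5.5 are inefficient and take $\rho$ as input, and the latter assumes standardized data. We also do not know the optimal additive term in Theorem 3.5.

Within this scope, the sample complexity of Kendall algorithms is determined up to constants. For coefficients of order $k^{-1/2}$, it is $k^{3/2}\log d/\varepsilon$ with independent features and $k^2\log d/\varepsilon$ with well-conditioned data. Reaching nearly linear dependence on $k$ requires information that the Kendall matrix discards.

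## References

- [A95] M. Arcones. A Bernstein-type inequality for U-statistics and U-processes. *Statistics & Probability Letters*, 1995.
- [AD20] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.
- [BF81] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
- [BHH+24] G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo, and A. Smith. Insufficient statistics perturbation: Stable estimators for private least squares. *COLT*, 2024.
- [BK18] R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 2018.
- [BU17] M. Bafna and J. Ullman. The price of selection in differential privacy. *COLT*, 2017.
- [DGJ23] T. Dick, J. Gillenwater, and M. Joseph. Better private linear regression through better private feature selection. arXiv:2306.00920, June 2023.
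- [DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- [DNT15] C. Dwork, A. Nikolov, and K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. *Discrete & Computational Geometry*, 2015.
- [GC26] J. Gu and T. T. Cai. Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.
- [H63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
- [HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- [LS09] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.
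- [M53] D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
- [M15] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 2015.
- [MNS22] A. McNeil, J. Nešlehová, and A. Smith. On attainability of Kendall's tau matrices and concordance signatures. *Journal of Multivariate Analysis*, 2022.
- [MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- [PBM25] P. Prastakos, K. Behdin, and R. Mazumder. Differentially private high-dimensional variable selection via integer programming. arXiv:2510.22062, 2025.
- [RWT24] S. Roy, Z. Wang, and A. Tewari. On the computational complexity of private high-dimensional model selection. *NeurIPS*, 2024.
- [SKD+24] R. Swope, A. Khanna, P. Doldo, S. Roy, and E. Raff. Feature selection from differentially private correlations. *AISec*, 2024.
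- [SU17] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
- [WZ16] M. Wegkamp and Y. Zhao. Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli*, 2016.

## A Regularity of Gaussian Samples

Let $S=\operatorname{supp}\beta$, $u^*=(-\beta,1)$, and $\eta=\sqrt{\log d/n}$. In both classes, $\|u^*\|\le2$ and $\Sigma u^*$ vanishes on the features.

### A.1 The Kendall Estimate

Assume the hypotheses of Theorem 5.4 and put $E=\hat\Sigma-\Sigma$. Work on the event $\|\bar K-\tau\|_{\max}\lesssim\eta$, which gives $\|E\|_{\max}\lesssim\eta$. Since $n\ge20Ck^2\log d$, the quantity $k\eta$ is as small as we like. This proves condition 1 of Definition 5.2.

We next claim that fixed $(k+1)$-sparse vectors $x,y$ of norm $O(1)$ satisfy
$$|x^\top Ey|\lesssim\eta\tag{6}$$
outside a further event of probability $d^{-2}$. The argument follows [WZ16, BK18]. Taylor expansion gives
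$$E_{jl}=\tfrac\pi2H_{jl}(\bar K-\tau)_{jl}+O(\eta^2),\qquad H_{jl}=\sqrt{1-\Sigma_{jl}^2}.$$
The remainder contributes $O(k\eta^2)=O(\eta)$ to $x^\top Ey$.

Write $\sqrt{1-t}=1-\sum_{r\ge1}b_rt^r$, where $b_r\ge0$ and $\sum_rb_r=1$. By the Schur product theorem, $H$ is a difference of two positive semidefinite matrices with unit diagonal. So $\gamma_2(H)\le2$, and $H=4\,\mathbb E[vv'^\top]$ for random sign vectors. The linear term is therefore a centered U-statistic with kernel
$$2\pi\,\mathbb E_{v,v'}\big[\langle x\circ v,\sigma\rangle\langle y\circ v',\sigma\rangle\big],\qquad\sigma=\operatorname{sign}(z-z'),$$
where $\circ$ is the entrywise product. By Lemma 2.6, this kernel has sub-exponential norm $O(1)$. A U-statistic is an average of means of $\lfloor n/2\rfloor$ independent kernel values [H63], so Bernstein's moment generating function bound applies. This proves (6).

Define vectors supported on $S$ by
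$$\delta=\hat\Sigma_{SS}^{-1}(Eu^*)_S,\qquad\delta_0=\Sigma_{SS}^{-1}(Eu^*)_S,$$
and let $u=u^*-\delta$. Then $(\hat\Sigma u)_S=0$.

Apply (6) with $y=u^*$ and with each of the following choices of $x$: $e_j$ for $j\in[d]$, $\Sigma_{SS}^{-1}e_j$ for $j\in S$, and $\Sigma_{SS}^{-1}\Sigma_{Sj}$ for $j\in[d]\setminus S$. This gives
$$\max_{j\in[d]}|(Eu^*)_j|+\|\delta_0\|_\infty+\max_{j\in[d]\setminus S}|\Sigma_{jS}\delta_0|\lesssim\eta .$$
Also, $\delta-\delta_0=-\hat\Sigma_{SS}^{-1}E_{SS}\delta_0$ has norm $O(k^{3/2}\eta^2)$. It follows that $\|\delta\|\lesssim\sqrt k\,\eta$ and $|E_{jS}\delta|\lesssim k\eta^2$.

For each feature $j\notin S$, we have $(\hat\Sigma u)_j=(Eu^*)_j-\Sigma_{jS}\delta-E_{jS}\delta$. Hence
$$\|\delta\|_\infty+\max_{j\in[d]\setminus S}|(\hat\Sigma u)_j|\lesssim\eta+k^{3/2}\eta^2 .$$
For large $C$, the left side is at most $\rho/64$, which gives conditions 2 and 3. The total failure probability is at most $0.01+2/d<0.1$.

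### A.2 The Sample Second Moment

Assume the hypotheses of Theorem 5.5, so $n\ge400Ck\log d$. The singular values of an $r\times m$ standard Gaussian matrix are at most $\sqrt r+\sqrt m+t$, except with probability $e^{-t^2/2}$. When $r\ge m$, they are at least $\sqrt r-\sqrt m-t$, with the same exceptional probability.

The feature covariance has eigenvalues in $[1/4,4]$. A union bound over the at most $d^{2k}$ column sets therefore gives condition 1 of Definition 5.2, along with $M(D)_{jj}\lesssim1$ for all features. A further union bound over the at most $n^r$ row sets of each size $r\ge1$, with $t^2=6k\log d+4r\log n$, gives the last condition of goodness.

Let $\hat\beta$ be the least squares estimate on $S$, and put $u=(-\hat\beta,1)$. Then $(M(D)u)_S=0$. Condition on features satisfying the bounds above. Each $\hat\beta_j-\beta_j$ and each feature coordinate $(M(D)u)_j$ is a centered Gaussian of variance $O(1/n)$. Each residual $\langle z,u\rangle$ is a centered Gaussian of variance at most $1$.

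With probability at least $0.99$, the former quantities are all $O(\eta)$, hence at most $\rho/64$ for large $C$, and the residuals are all $O(\sqrt{\log n})$. Thus $D$ is $S$-good with probability at least $0.9$.
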